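# Training a Single Sigmoid Neuron on a Planar Comparison Graph Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Šíma proved that least-squares training of one sigmoidal neuron is NP-hard by encoding the edges of a directed graph as training patterns and reducing from Feedback Arc Set. We show that, for the standard (logistic) sigmoid and with parallel edges allowed, these training sets remain hard when the feedback arc set problem is trivial. Our graphs are planar, and a single vertex ordering agrees with more than 99% of the edges between any two adjacent vertices. An optimal threshold unit is therefore found by topological sorting. Nevertheless, deciding whether the sigmoid unit can do equally well is complete for the existential theory of the reals, $\exists\mathbb R$, and deciding whether optimal weights exist at all is $\exists\mathbb R$-hard. On such graphs with $n$ vertices it is also NP-hard, for each fixed $c>0$, to bring the average error within $n^{-c}$ of its infimum, whereas any constant accuracy is achievable in polynomial time. The same results hold for least-squares fitting of the Bradley–Terry model.

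## 1 The Complexity of Fitting One Neuron

The quadratic error of a single sigmoid neuron can have spurious local minima (Sontag & Sussmann, 1989), even exponentially many (Auer, Herbster, & Warmuth, 1996). Hush (1999) proved that training such a unit is NP-hard under the $L_1$ norm. Šíma (2002) settled the quadratic case. For a unit with $n$ inputs and outputs in $[0,1]$, he also showed that it is NP-hard to come within $5/(12n)$ of the infimum of the average error. For general inputs, Diakonikolas, Kane, Manurangsi, and Ren (2022) later ruled out constant-factor approximate learning under an average-case assumption.

Another line of research places training problems in the class $\exists\mathbb R$ of problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. This class contains NP and is generally believed to be larger. Training is $\exists\mathbb R$-complete for linear networks with specially designed architectures (Abrahamsen, Kleist, & Miltzow, 2021) and for fully connected two-layer ReLU networks (Bertschinger, Hertrich, Jungeblut, Miltzow, & Weber, 2023). Hankala, Hannula, Kontinen, and Virtema (2023) related networks of sigmoid and linear units to the extension of $\exists\mathbb R$ by exponentiation. These reductions all use a growing number of neurons.

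The training sets in Šíma's proof have a very special form: each input compares the weights of the two ends of an edge. With zero bias, the neuron is then the Bradley–Terry model of paired comparisons (Bradley & Terry, 1952). The hardness comes from Feedback Arc Set, as in the earlier result of Roychowdhury, Siu, and Kailath (1995) for the threshold unit. Long parallel paths prevent the sigmoid from gaining much by its intermediate outputs. Such an argument gives nothing when feedback arc sets are easy to compute, as they are in planar graphs (Lucchesi & Younger, 1978; Frank, 1981). This leaves open whether the sigmoid adds any difficulty of its own on these training sets.

The present paper shows that it does. We consider planar multigraphs in which the majority directions of the edges are acyclic, so that the threshold problem is trivial. For the standard sigmoid on these graphs we prove the following.

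- It is $\exists\mathbb R$-complete to decide whether the error of the best threshold unit can be matched (Theorem 1).
- It is $\exists\mathbb R$-hard to decide whether a least-squares estimate exists (Theorem 1). In contrast, on a connected graph the maximum likelihood estimate exists exactly when the graph is strongly connected (Zermelo, 1929; Ford, 1957).
- A least-squares estimate can exist and yet require exponentially large weights (Corollary 2).
- Average accuracy $n^{-c}$ is NP-hard for every fixed $c>0$, while constant accuracy takes polynomial time (Theorem 3).

We know of no earlier published hardness result for this problem on planar graphs, or for the existence of its least-squares estimate. For general polynomial optimization, Ahmadi and Zhang (2020) proved that testing attainment of the optimum is NP-hard.

Three ideas are borrowed. Replacing crossings by gadgets goes back at least to Lichtenstein (1982) and was applied to real equations by Dobbins, Kleist, Miltzow, and Rzążewski (2023). The squaring chain whose last term controls the permitted error is due to Schaefer and Štefankovič (2024, Lemma 2.7). The approximation algorithm uses the layering method of Baker (1994). The main difficulty here is that a training set cannot impose an equation exactly. It only adds bounded penalties, and these fade as the weights move apart.

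## 2 Training on a Comparison Graph

A *sigmoid unit* with weights $\mathbf w=(w_0,w_1,\dots,w_n)$ maps an input $\mathbf x\in\mathbb R^n$ to $\sigma(w_0+\sum_i w_ix_i)$, where $\sigma(\xi)=1/(1+e^{-\xi})$. A *threshold unit* uses the Heaviside function in place of $\sigma$.

Let $G$ be a loopless directed multigraph on vertices $1,\dots,n$, with $|G|$ edges. Following Šíma (2002), each edge $(i,j)$ contributes the training patterns $(\mathbf e_j-\mathbf e_i,1)$ and $(\mathbf e_i-\mathbf e_j,0)$, where $\mathbf e_i$ is the $i$th unit vector. Unlike in his construction, parallel edges are allowed. Each is listed separately, so the training set has $p=2|G|$ patterns, counted with repetition. Its *quadratic error* is

$$E_G(\mathbf w)=\sum_{(i,j)\in G}\Big(\sigma(w_0+w_i-w_j)^2+\sigma(-w_0+w_i-w_j)^2\Big),\tag{1}$$

and its *average error* is $E_G/p$. If an edge $(i,j)$ records a win of $j$ over $i$ and $w_0=0$, then $E_G/2$ is the least-squares criterion for the Bradley–Terry model with *strengths* $\pi_i=e^{w_i}$.

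Call $G$ *almost acyclic* if its vertices can be ordered so that, between any two adjacent vertices, more than 99% of the edges agree with the order. Such an order is found by topologically sorting the majority directions. Let $\varphi=\varphi(G)$ be the number of edges that disagree with it.

These $\varphi$ edges lie on edge-disjoint 2-cycles, so they form a minimum feedback arc set. A 2-cycle produces two inputs that each occur with both desired outputs. Hence every binary classifier has error at least $2\varphi$. The threshold unit with zero bias whose weights increase along the order attains this value.

**Sigmoid Matches Threshold (SMT)**
*Instance:* An almost acyclic multigraph $G$.
*Question:* Does some $\mathbf w\in\mathbb R^{n+1}$ satisfy $E_G(\mathbf w)\le2\varphi(G)$?

**Existence of Optimal Weights (EOW)**
*Instance:* An almost acyclic multigraph $G$.
*Question:* Does $E_G$ attain its infimum on $\mathbb R^{n+1}$?

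## 3 Matching the Threshold Unit Is Hard

**Theorem 1** *On planar, strongly connected, almost acyclic multigraphs, SMT is $\exists\mathbb R$-complete and EOW is $\exists\mathbb R$-hard. This remains true if the inequality in SMT is made strict, or if the bias is fixed to zero.*

**Proof:** The error (1) is a sum of rational functions of the positive variables $e^{w_i}$. Introducing one further variable for each summand shows that SMT is in $\exists\mathbb R$.

For hardness we use the following $\exists\mathbb R$-complete problem (Abrahamsen, Adamaszek, & Miltzow, 2022).

**ETR-INV**
*Instance:* A system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$, and $\xi_i\xi_j=1$.
*Question:* Is there a solution with all variables in $[1/2,2]$?

We construct in polynomial time a graph $G$ of the required kind with two properties.

- **(Yes)** If the instance is solvable, then $E_G$ attains its infimum, and this is less than $2\varphi$.
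- **(No)** Otherwise $E_G(\mathbf w)>2\varphi$ for all $\mathbf w$, and $\inf E_G=2\varphi$.

Both will hold with free bias and with zero bias, which proves the theorem.

Section 3.1 puts the equations into a normal form. Sections 3.2 and 3.3 build a planar graph $H$ for which the leading term $S_H$ of the error, when the unit is nearly saturated, can be negative exactly if the equations are solvable. Sections 3.4–3.6 extend $H$ to a graph $G$ for which this leading term decides the question over the whole weight space.

### 3.1 The Normal System

A *normal system* has variables $X_1,\dots,X_\nu$ and equations of the forms

$$X_i=1,\qquad X_j=X_i+1\ \ (i\ne j),\qquad X_iX_j=X_k.\tag{2}$$

We also require every variable to have a reciprocal. That is, it occurs as a factor in an equation $X_iX_j=X_k$ for which $X_k=1$ is also an equation.

Absolute constants $U\in\mathbb N$ and $\tau>0$ will be fixed below. Put $y=1-X_1$.

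- A *solution* is a point of $[2/U,U/2]^\nu$ with $y>0$ that satisfies all the equations.
- A *near-solution* is a point of $[1/(2U),2U]^\nu$ with $y>0$ that satisfies each equation up to an additive error $\tau y$.

Given an ETR-INV instance, add for each variable $\xi$ a new variable $\xi'$ and the equation $(2\xi-1)(2-\xi)=(\xi'-2)^2$. Call the resulting system $\Phi_0$. If $\Phi_0$ has any real solution, the instance is solvable. If the instance is solvable, $\Phi_0$ has a solution with all values in $[1/2,4]$.

For an integer $m$ chosen below, let $\Phi$ consist of $\Phi_0$ and the chain

$$8c_0=7,\qquad 1-c_{k+1}=(1-c_k)^2\quad(0\le k<m).\tag{3}$$

The variable $c_m$ will be $X_1$.

Each equation $f=0$ of $\Phi$ comes from a fixed finite list of integer polynomials. Rewrite it as an equality between two nonzero polynomials with nonnegative coefficients. Evaluate both sides from the variables and the constant 1 by a bounded number of additions and multiplications, with a new variable for each intermediate result. Express the final equality as a multiplication by 1. Replace each addition $X+Y=Z$ by

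$$RY=X,\qquad R'=R+1,\qquad R'Y=Z$$

with new variables $R,R'$. Finally, add a reciprocal for every variable. The result is a normal system.

We can choose an absolute constant $U$ such that every solution of $\Phi$ in $[1/2,4]$ extends to values in $[2/U,U/2]$. Thus a solvable instance gives a solution, with $y=8^{-2^m}$.

Conversely, suppose that values in $[1/(2U),2U]$ satisfy the normal system up to an error $\eta$. Then $|f|\le C\eta$ for every equation of $\Phi$, where $C$ is an absolute constant. Set $\tau=1/(8C)$. Every near-solution then satisfies

$$|f|\le y/8\le1/8\qquad\text{for all equations }f=0\text{ of }\Phi.\tag{4}$$

It follows by induction that $|1-c_k|\le8^{-2^k}+y/4$, because $(r+y/4)^2+y/8\le r^2+y/4$ for $0\le r\le1/8$. Taking $k=m$ gives

$$y\le2^{-2^m}.\tag{5}$$

We use the following special case of Theorem 1 of Jeronimo, Perrucci, and Tsigaridas (2013). Let $\Psi$ be a nonnegative integer polynomial of degree at most 4 in $d\ge2$ variables. Let $D\ge\max(2U,6d)$ bound the absolute values of its coefficients. Then the minimum of $\Psi$ on $[0,2U]^d$ is either zero or at least $(16D4^d)^{-d8^d}$.

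Apply this to $\Psi=\sum_{f\in\Phi_0}f^2$. Choose $m$, polynomial in the size of the instance, so that $|\Phi_0|\,2^{-2^m}$ is smaller than this bound. By (4) and (5), a near-solution forces the minimum to be zero. Hence *the instance is solvable whenever a near-solution exists.*

### 3.2 The Construction of Graph $H$

The vertices of $H$ have levels $\lambda=0,1,2$ and are called *low*, *middle*, and *high*. A *forward* edge goes up one level, and a *backward* edge goes down two. Given positive strengths $\pi$, put $t_e=\pi_i/\pi_j$ for a forward edge $e=(i,j)$, and $s_e=\pi_i/\pi_k$ for a backward edge $e=(k,i)$. Define

$$S_H(\pi)=\sum_{e\text{ forward}}t_e^2-2\sum_{e\text{ backward}}s_e.\tag{6}$$

The *value* of a low or middle vertex is its strength. The value of a high vertex is the reciprocal of its strength. We use the same letter for a vertex and its value.

**Gadgets.** A gadget has its own middle vertex $h$, called the hub, and some low and high terminals. For a low terminal $a$ and a high terminal $b$ write

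$$A=a/h,\qquad B=hb,\qquad\text{so that } AB=ab.$$

Four kinds of terms can be contributed to (6).

- The edge $a\to h$ gives $A^2$.
- The edge $h\to b$ gives $B^2$.
- The edge $b\to a$ gives $-2AB$.
- A path $a\to o\to b$ through a new middle vertex gives $(a/o)^2+(ob)^2\ge2AB$, with equality for $o=\sqrt{a/b}$. We use this path to represent $+2AB$.

The last two kinds are called *links* between $a$ and $b$. Any nonnegative integer combination of these terms specifies a gadget. The function $S_H$ is at least the sum of the gadgets' quadratic forms, with equality for the best choice of the vertices $o$.

We use the following gadgets, with low terminals $a,a'$ and high terminals $b,b'$. Put $P=a'/a$ and $Q=b'/b$.

| Gadget | Quadratic form | Vanishes for some $h$ exactly when |
|---|---|---|
| crossing | $(A-B)^2+(A-B')^2+(A'-B)^2+(A'-B')^2$ | $P=Q=1$ |
| constant | $(A-B)^2+(UA-B')^2$ | $Q=U$ |
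| $L_v$ | $(A-B)^2+(A'-vB')^2$ | $P=vQ$ |
| $F_{u,v}$ | $v(A'-B'-uB)^2+u(A-B'+vB)^2$ | $Q>v$ and $P=\dfrac{Q+u}{Q-v}$ |

Here $u,v$ are positive integers. In $F_{u,v}$ the two products $BB'$ cancel, so only admissible terms remain.

One further gadget, the *reward*, has terminals $a,b,b'$ and a new low vertex $z$. With $Z=z/h$, its form is

$$K(A-B)^2+Z^2-2Z(UB-B'),\tag{7}$$

where the integer $K$ is specified below. In every gadget, each backward edge closes a triangle with two forward edges through the hub.

**The grid.** Draw horizontal and vertical lines, each designated as a *reference* line or a *free* line.

- From bottom to top, draw for each variable $X_i$ in turn a reference line followed by a free line. The strip between them is *row $i$*.
- From left to right, draw two reference lines. Then, for each equation in turn, draw zero, one, or two free lines, according to whether it has the first, second, or third form in (2), and then another reference line. The equation thus owns one, two, or three columns between consecutive reference lines.

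Number the lines in each direction from 0, and let $\Lambda$ be the total number of lines. The crossings cut the lines into pieces, including unbounded ones. Put a low vertex on every vertical piece and a high vertex on every horizontal piece. At the crossing $(i,j)$ of vertical line $i$ with horizontal line $j$, call the pieces below, above, to the left, and to the right $a_{ij}$, $a_{i,j+1}$, $b_{ij}$, and $b_{i+1,j}$. Place a crossing gadget on these four vertices.

The remaining gadgets occupy distinct cells of the grid. Unless stated otherwise, $a,a',b,b'$ are the left, right, bottom, and top sides of the cell. The intended ratio $Q$ in row $i$ is $UX_i$.

1. Place the reward in row 1, between vertical lines 0 and 1.
2. For an equation $X_i=1$, place a constant gadget in row $i$ of its column.
3. For $X_j=X_i+1$, place $F_{U+1,1}$ in row $i$ and $F_{1,U+1}$ in row $j$ of its first column.
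4. For $X_iX_j=X_k$, place $L_1$ in row $i$ of its first column and in row $j$ of its second column. Place $L_U$ in row $k$ of its third column, with $a$ the right side and $a'$ the left side.
5. For every free vertical line $i$, place $F_{1,1}$ in the unbounded cell with sides $a=a_{i-1,0}$, $a'=a_{i,0}$, and $b=b_{i,0}$, using a new vertex as $b'$.
6. For every free horizontal line $j$, place $F_{1,1}$ in the unbounded cell with sides $b=b_{0,j-1}$, $b'=b_{0,j}$, and $a=a_{0,j}$, using a new vertex as $a'$.

The gadgets in items 5 and 6 are called *guards*. They prevent a line from taking such a small value that the penalties involving it become negligible.

Identify the bottom pieces of all vertical reference lines with $a_{00}$, and the leftmost pieces of all horizontal reference lines with $b_{00}$. Finally, multiply the form of every gadget except the reward by $K=K_0\Lambda^2$, where $K_0\ge4U^2$ is a sufficiently large absolute integer constant. This defines a connected graph $H$ of polynomial size.

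**Planarity.** Put the hub of each crossing gadget at its crossing, and draw its incident edges along the lines. Put the hub of every other gadget inside its cell, and let a new low or high vertex take the place of the missing or unused side. Every link then joins two consecutive sides and can be drawn around the corner between them, with parallel links side by side. The identifications are made below the drawing and to its left, in disjoint parts of the outer face. Thus $H$ is planar.

### 3.3 The Sign of $S_H$

From now on, constants in $O(\cdot)$ are absolute, and in this subsection they do not depend on $K_0$. We verify four properties for any normal system.

- **(H1)** A solution gives strengths with $S_H=-U^2y^2$ and all $t_e=O(1)$.
- **(H2)** If $S_H(\pi)<0$, then there is a near-solution. For its value of $y$, some forward edge $e$ satisfies $S_H(\pi)\ge-U^2y^2t_e^2$.
- **(H3)** For all strengths, $\sum s_e\le\sum t_e^2$.
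- **(H4)** For every $\gamma>0$, the ratios $t_e$ are bounded away from zero on the set where $S_H\le-\gamma$ and all $t_e\le1$.

#### 3.3.1 A solution makes $S_H$ negative

Give all pieces of a line the same value. Reference lines get 1, and the free line of row $i$ gets $Q_i=UX_i\ge2$. The free line of an equation $X_j=X_i+1$ gets

$$\frac{Q_i+U+1}{Q_i-1}=\frac{Q_j+1}{Q_j-U-1}.$$

The two free lines of $X_iX_j=X_k$ get $Q_i$ and $Q_iQ_j=UQ_k$.

The ratio $r$ of each free line to its predecessor lies in a fixed compact subset of $(1,\infty)$. Choose the new vertex of its guard so that the other ratio in that guard is $(r+1)/(r-1)$. All relations in the table now hold, so suitable hubs make the corresponding forms vanish.

In the reward take $h=1$ and $z=Uy$, which gives (7) the value $-U^2y^2$. Choose the vertices $o$ optimally. All the ratios $t_e$ are bounded by an absolute constant. This proves (H1).

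#### 3.3.2 A negative value gives a near-solution

Suppose $S_H(\pi)<0$. Multiplying all low values by $\alpha$, all high values by $\beta$, and all middle values by $\sqrt{\alpha/\beta}$ multiplies $S_H$ and every $t_e^2$ by $\alpha\beta$. We may therefore assume that the terminals $a=a_{01}$ and $b=b_{10}$ of the reward both equal 1.

Let $Q_i$ be the ratio of the top side to the bottom side of the first bounded cell in row $i$. Define $X_i=Q_i/U$ and $y=1-X_1<1$. In (7) we then have $UB-B'=UBy$, so $S_H<0$ forces $y>0$. Let $\Pi$ be the sum of the other gadget forms, before multiplication by $K$. Minimizing over $Z$ gives

$$0>S_H\ge K\Pi+K(A-B)^2-U^2B^2y^2.\tag{8}$$

This proves the inequality in (H2), with $e$ the edge $h\to b$ of the reward.

Since $K\ge4U^2$, (8) also gives $|A-B|<B/2$. Hence $B^2<2AB=2$, and

$$\Pi<\varepsilon^2,\qquad\text{where }\varepsilon=Uy\sqrt{2/K}.\tag{9}$$

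Every linear expression that is squared in $\Pi$ therefore has absolute value at most $\varepsilon$. The quantity $\Lambda\varepsilon=Uy\sqrt{2/K_0}$ can be made as small a multiple of $y$ as we wish.

*Local estimates.* Consider a gadget with terminals satisfying $ab\ge1/4$, so that $\max(A,B)\ge1/2$.

If it is a crossing gadget, then $A,A',B,B'$ differ by at most $2\varepsilon$. Therefore

$$P=1+O(\varepsilon),\qquad Q=1+O(\varepsilon).\tag{10}$$

By symmetry, either low terminal and either high terminal may serve as $a$ and $b$ here.

If it is a guard, then $A'\ge A+2B-2\varepsilon$ and $B'\ge B+A-\varepsilon$. Whether $A\ge1/2$ or $B\ge1/2$, these inequalities imply

$$P\ge1-4\varepsilon,\qquad Q\ge1-4\varepsilon.\tag{11}$$

*Propagation through the grid.* Applying (10) at crossing $(0,0)$ gives $a_{00},b_{00}=1+O(\varepsilon)$. We claim that

$$a_{ij},\,b_{ij}\ge(1-O(\varepsilon))^{i+j+1}\ge1/2.$$

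Use induction on $d=i+j$. All pieces with index sum $d$, except $a_{d,0}$ and $b_{0,d}$, lie above or to the right of a crossing with index sum $d-1$. For them the claim follows from (10). The piece $a_{d,0}$ is either identified with $a_{00}$ or has a guard with terminals $a_{d-1,0}$ and $b_{d,0}$. Both terminals have already been bounded, so (11) applies. The piece $b_{0,d}$ is treated in the same way.

Thus (10) holds at every crossing and (11) at every guard. It follows that:

- values on the same line agree up to a factor $1+O(\Lambda\varepsilon)$;
- all values on reference lines are $1+O(\Lambda\varepsilon)$;
- all low and high values other than $z$ are at least $1-O(\Lambda\varepsilon)\ge1/2$.

In particular, $X_i\ge(1-O(\Lambda\varepsilon))/U$.

*The equations.* In a constant gadget or a gadget $L_v$, each squared expression is a difference of two positive numbers whose product is at least $1/4$. Their ratio is therefore $1+O(\varepsilon)$, and the relation in the table holds up to such a factor. Hence $X_i=1+O(\Lambda\varepsilon)$ for each equation $X_i=1$.

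For a product equation, the value of the second free line is both $Q_iQ_j$ and $UQ_k$, up to factors $1+O(\Lambda\varepsilon)$. Thus $X_iX_j=(1+O(\Lambda\varepsilon))X_k$. Since every variable has a reciprocal, all variables lie in $[1/(2U),2U]$.

Now consider a gadget $F_{u,v}$ from item 3. We know that $Q=O(1)$, and

$$1/4\le AB\le(QB+\varepsilon)B.$$

So $B$ is bounded below by a positive constant. It follows that $A/B=Q-v+O(\varepsilon)$ and $A'/B=Q+u+O(\varepsilon)$, whence

$$\frac1P=1-\frac{u+v}{Q+u}+O(\varepsilon).$$

Both gadgets of an equation $X_j=X_i+1$ have $u+v=U+2$, and they lie in the same column. Therefore

$$\frac1{Q_i+U+1}=\frac1{Q_j+1}+O(\Lambda\varepsilon).$$

Since $Q_i,Q_j=O(1)$, this gives $X_j=X_i+1+O(\Lambda\varepsilon)$.

Every equation thus holds with additive error $O(\Lambda\varepsilon)=O(y/\sqrt{K_0})$. For a sufficiently large constant $K_0$ this is at most $\tau y$, which proves (H2).

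#### 3.3.3 The remaining properties

Here the strengths are not normalized, and $a,b,A,B,Z$ refer to the reward. We always have $S_H\ge-U^2B^2$. The term $B^2$ occurs $K\ge U^2$ times in $\sum t_e^2$. Hence $S_H\ge-\sum t_e^2$, which is (H3).

For (H4), suppose that $S_H\le-\gamma$ and all $t_e\le1$. By Section 3.3.2,

$$\gamma\le U^2B^2\le2U^2ab.$$

Moreover, every high value is at least $b/2$, and every low value other than $z$ is at least $a/2$. From (7) we get $2UZB\ge\gamma$. As $A,B\le1$, this gives $z/a=Z/A\ge\gamma/(2U)$.

So every product of a low value and a high value has a positive lower bound depending only on $\gamma$. Each forward edge lies on a forward path from a low vertex to a high vertex. The two ratios on that path multiply to such a product, and both are at most 1. Each is therefore at least the product. This proves (H4).

### 3.4 The Construction of Graph $G$

The true error of a forward edge has a negative cubic term, which $S_H$ ignores and which could outweigh a small positive value of $S_H$. We compensate for it locally.

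For each forward edge $e=(i,j)$ of $H$, counting parallel edges separately, add a *corrector*. It has new vertices $k,l,o$ at levels $\lambda(i)+2$, $\lambda(i)+3$, and $\lambda(i)+3/2$, respectively. Its edges, all new, are:

- a directed triangle $i\to j\to k\to i$;
- a directed triangle $j\to k\to l\to j$;
- 160 copies of each of $i\to o$ and $o\to l$.

The edges $k\to i$ and $l\to j$ are called backward, and the others forward. The ratios $t$ and $s$ are defined as before. Write $t_1,\dots,t_5$ for the ratios on $(i,j),(j,k),(k,l),(i,o),(o,l)$. Then $t_1=t_e$, and the only constraint on the other four positive ratios is

$$t_4t_5=t_1t_2t_3.$$

The two backward edges have $s=t_1t_2$ and $s=t_2t_3$.

Let $\varphi$ be the total number of backward edges in $H$ and the correctors. For each of them, add $M=10^6\varphi$ parallel edges in the opposite direction. These *opposing* edges are not counted as forward edges. This completes $G$, which has polynomial size.

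Ordering the vertices by level shows that $G$ is almost acyclic, with $\varphi(G)=\varphi$. Apart from parallel edges, a corrector is a subdivision of $K_4$ attached along $(i,j)$, so $G$ is planar. Every edge lies on a directed cycle and $G$ is connected, so $G$ is strongly connected.

To express the error, put

$$\rho=e^{|w_0|},\qquad\kappa_1=\rho+\rho^{-1},\qquad\kappa_2=\rho^2+\rho^{-2},\qquad g(t)=\Big(\frac t{1+t}\Big)^2.$$

Note that $\kappa_1\le\kappa_2\le\rho\kappa_1$. By (1), a forward edge contributes

$$g(\rho t)+g(t/\rho)\ \ge\ \kappa_2t^2(1-2\rho t),\tag{12}$$

and a backward edge contributes

$$(1+\rho s)^{-2}+(1+s/\rho)^{-2}\ \ge\ 2-2\kappa_1s.\tag{13}$$

Each edge opposing the latter contributes $g(\rho s)+g(s/\rho)$.

### 3.5 The Error Is Governed by $S_H$

#### 3.5.1 The upper bound

Take any strengths $\pi$ on $H$. Extend them to each corrector by $t_2=t_3=t_1$ and $t_4=t_5=t_1^{3/2}$. For $0<\delta\le1$ define

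$$w_0=0,\qquad w_v=\ln\pi_v+\lambda(v)\ln(1/\delta).$$

This multiplies $t_4,t_5$ by $\delta^{3/2}$, the other forward ratios by $\delta$, and every $s$ by $\delta^2$.

Use the bounds $g(t)\le t^2$ and $(1+s)^{-2}\le1-2s+3s^2$. The terms of order $\delta^2$ cancel within each triangle of a corrector, and we obtain

$$E_G(\mathbf w)\le2\varphi+2\delta^2S_H(\pi)+C_\pi|G|\delta^3.\tag{14}$$

Here $C_\pi$ depends only on an upper bound for the ratios $t_e$ on $H$, because each $s$ is a product of two forward ratios.

Letting $\delta\to0$ shows that $\inf E_G\le2\varphi$ in all cases. If the ETR-INV instance is solvable, then (H1) and (14) give $\inf E_G<2\varphi$.

#### 3.5.2 The lower bound

Assume that $E_G(\mathbf w)\le2\varphi$, with arbitrary bias.

*The forward ratios are small.* For a backward edge put $r=\rho s/(1+\rho s)$. Together with its opposing edges, it contributes at least

$$2(1-r)^2+Mr^2\ge2-4/M.$$

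The forward edges therefore contribute at most $4\varphi/M=4\cdot10^{-6}$ in total. Consequently

$$\rho t\le1/400\qquad\text{on every forward edge of }G.\tag{15}$$

*The bias is bounded.* Dropping the opposing edges and using (12) and (13), we get

$$E_G(\mathbf w)-2\varphi\ge\kappa_2\sum t^2(1-2\rho t)-2\kappa_1\sum s,\tag{16}$$

where the sums run over the forward and backward edges of $G$. The inequality $\sum s\le\sum t^2$ holds on $H$ by (H3), and it clearly holds on each corrector. If $\rho\ge3$, then $\kappa_2\ge\frac52\kappa_1$, and (15) makes the right-hand side of (16) positive. Hence $\rho<3$, and so $\kappa_2<10$.

*The correctors absorb the cubic terms.* Replace $\kappa_1$ by $\kappa_2$ in (16) and group the terms. This gives

$$E_G(\mathbf w)-2\varphi\ge\kappa_2\Big(S_H+\sum_e\Gamma_e\Big),$$

where $e$ runs over the forward edges of $H$ and

$$\Gamma_e=(t_1-t_2)^2+(t_2-t_3)^2+80(t_4^2+t_5^2)-2\rho\,(2t_1^3+2t_2^3+t_3^3).$$

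We have used $1-2\rho t\ge1/2$ for $t_4$ and $t_5$, and have included the cubic term of $e$ itself in $\Gamma_e$.

Let $T=\max(t_1,t_2,t_3)$. The subtracted term is at most $10\rho T^3$. There are two cases.

- If $\min(t_1,t_2,t_3)\ge T/2$, then $80(t_4^2+t_5^2)\ge160\,t_1t_2t_3\ge40T^3$. Since $\rho<3$, we get $\Gamma_e\ge10T^3$.
- Otherwise, the first two squares sum to at least $T^2/8$. By (15), $10\rho T^3\le T^2/40$. Hence $\Gamma_e\ge T^2/10\ge10T^3$.

We have proved that $E_G(\mathbf w)\le2\varphi$ implies

$$0\ \ge\ E_G(\mathbf w)-2\varphi\ \ge\ \kappa_2\Big(S_H+\sum_{e\text{ forward in }H}t_e^3\Big).\tag{17}$$

In particular $S_H<0$. By (H2) there is a near-solution, so the ETR-INV instance is solvable. Together with $\inf E_G\le2\varphi$, this proves (No).

### 3.6 Optimal Weights Exist

Suppose the instance is solvable, so that $\inf E_G<2\varphi$. Take a minimizing sequence along which $E_G\le2\varphi-10\gamma$ for some fixed $\gamma>0$. By Section 3.5.2, the bias and all forward ratios are bounded, and $S_H\le-\gamma$. Pass to a subsequence on which the bias and these ratios converge.

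By (H4), the limiting ratios on $H$ are positive. They come from actual strengths, since the attainable vectors $(\ln t_e)_e$ form a linear subspace, which is closed. The error is a continuous function of the bias and the nonnegative forward ratios, so its value at the limit is $\inf E_G$. If $t_2t_3>0$ in every corrector, then all limiting ratios are positive and define an optimal weight vector.

Suppose instead that $t_2t_3=0$ in some corrector. Setting $t_4=t_5=0$ there does not increase the error. Now vary $t_2,t_3\ge0$ in this corrector, keeping $t_4=t_5=\sqrt{t_1t_2t_3}$ and everything else fixed. Every such configuration is a limit of configurations given by actual weights, so its error is at least $\inf E_G$.

By (15), $160\kappa_2t_1\le160\kappa_1\rho t_1<\kappa_1$. If $t_2=0$, the right derivative of the error with respect to $t_2$ is

$$2(160\kappa_2t_1-\kappa_1)t_3-2\kappa_1t_1<0.$$

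If $t_2>0$ and $t_3=0$, the right derivative with respect to $t_3$ is

$$2(160\kappa_2t_1-\kappa_1)t_2<0.$$

In either case the error drops below its infimum, a contradiction. This proves (Yes).

The weights in (14) have zero bias, the lower bound holds for every bias, and the last argument does not vary the bias. Thus (Yes) and (No) also hold under the restriction $w_0=0$. $\square$

### 3.7 The Size of the Weights

The construction also gives a bound that needs no complexity assumption.

**Corollary 2** *For every sufficiently large $m$ there is a planar, strongly connected, almost acyclic multigraph $G$ with $m^{O(1)}$ edges such that $E_G$ has a minimum below $2\varphi(G)$, but every $\mathbf w$ with $E_G(\mathbf w)\le2\varphi(G)$ satisfies $w_j-w_i\ge2^m$ on some edge $(i,j)$.*

**Proof:** Apply the construction to the instance $\xi_1=1$, with a chain (3) of length $m$. The minimum exists and is below $2\varphi$ by (Yes).

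Suppose $E_G(\mathbf w)\le2\varphi$. By (17) and (H2), some forward edge $e=(i,j)$ satisfies $t_e^3\le U^2y^2t_e^2$. By (5), $t_e\le U^22^{-2^{m+1}}$. Hence $w_j-w_i=-\ln t_e\ge2^m$ for large $m$. $\square$

Maximum likelihood weights on the same graph differ by at most $n|G|\ln2$. Indeed, they satisfy $\sum_{(i,j)}\ln(1+e^{w_i-w_j})\le|G|\ln2$. This gives $w_i-w_j\le|G|\ln2$ on every edge, and $G$ is strongly connected.

### 3.8 The Relative Error

The gain over the threshold unit in Theorem 1 can be doubly exponentially small. NP-hardness does not depend on such precision.

**Theorem 3** *The following statements hold both with free bias and with zero bias.*

*(a) For every fixed $c>0$ it is NP-hard, given a planar almost acyclic multigraph $G$ with $n$ vertices, to find rational weights whose average error is within $n^{-c}$ of its infimum.*

*(b) For every fixed $\varepsilon>0$, weights whose average error is within $\varepsilon$ of its infimum can be found in polynomial time for every planar multigraph $G$.*

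**Proof:** (a) We reduce from One-in-Three 3SAT without negations, which is NP-complete (Garey & Johnson, 1979, problem LO4). Let $\Phi$ consist of:

- $(\xi_i-1)(\xi_i-2)=0$ for each Boolean variable;
- $\xi_i+\xi_j+\xi_k=4$ for each clause;
- $2X_1=1$.

Convert $\Phi$ to a normal system as in Section 3.1, choosing $U$ and $\tau$ for this list of polynomials, and construct $G$.

A satisfying assignment gives a solution with $y=1/2$. Conversely, in a near-solution, (4) places each $\xi_i$ within $1/4$ of 1 or 2. After rounding, each clause sum is an integer within $3/4+1/8$ of 4. The rounded values therefore satisfy the formula.

If the formula is unsatisfiable, (17) and (H2) give $E_G>2\varphi$ for all weights. If it is satisfiable, (H1) gives $S_H=-U^2/4$ with $C_\pi=O(1)$. Taking $\delta$ in (14) to be a small constant multiple of $1/|G|$ gives weights with zero bias and

$$E_G\le2\varphi-\Omega(|G|^{-2}).$$

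Now take $|G|^k$ disjoint copies of $G$, for a fixed integer $k>3/c$. The union is planar and almost acyclic, and it has $n\ge|G|^k$ vertices. In the unsatisfiable case its average error always exceeds $\varphi/|G|$. In the satisfiable case the infimum is below $\varphi/|G|$ by $\Omega(|G|^{-3})$, which exceeds $3n^{-c}$ for large instances. Given weights within $n^{-c}$ of the infimum, evaluating their average error to accuracy $n^{-c}/2$ therefore decides satisfiability.

(b) It suffices to achieve accuracy $O(\varepsilon)$, and we may assume that $1/\varepsilon$ is an integer. Fix an integer $C\ge\ln(2/\varepsilon)$. We first show that polynomially many values for each weight suffice.

Take any weights. By the symmetry of (1), we may assume $w_0\ge0$. Rounding all weights to multiples of $\varepsilon$ changes the average error by $O(\varepsilon)$. For each argument $\pm w_0+w_i-w_j$ in (1), record its exact value if it lies in $[-C,C]$. Otherwise record only that it is at least $C$, or at most $-C$. Any weights satisfying these records have the same average error up to $\varepsilon$.

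For fixed $w_0$, the records are difference constraints $w_i-w_j\le r\pm w_0$ with $|r|\le C$. Such a system is feasible exactly when the right-hand sides have a nonnegative sum around every simple cycle. Each such sum has the form $qw_0+r'$, with $q$ an integer and $|r'|\le nC$.

If $w_0>nC$, feasibility forces $q\ge0$ on every cycle, and the system remains feasible with $w_0=nC$. So we may assume $w_0\le nC$. Shortest-path distances then give a solution whose coordinates are multiples of $\varepsilon$, of absolute value at most $n(n+1)C$.

Next partition each component of the underlying undirected graph into breadth-first layers. Classify the edges between consecutive layers by their layer number modulo $1/\varepsilon$, and delete the smallest class. It has at most $\varepsilon|G|$ edges. The remaining components are $(1/\varepsilon)$-outerplanar (Baker, 1994), and so have treewidth $O(1/\varepsilon)$ (Bodlaender, 1998).

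Evaluate each edge's contribution to accuracy $\varepsilon$. For each admissible bias, dynamic programming on a tree decomposition minimizes the sum of the remaining contributions over the admissible weights. This takes polynomial time for fixed $\varepsilon$. The best result has average error within $O(\varepsilon)$ of the infimum. $\square$

## 4 Conclusions

On training sets that encode directed multigraphs, the standard sigmoid has a source of hardness that is independent of Feedback Arc Set. Exact training is $\exists\mathbb R$-complete even for planar graphs on which an optimal threshold unit is found by sorting. Unless $\mathrm{NP}=\exists\mathbb R$, the existence of a least-squares Bradley–Terry estimate has no polynomial-size certificate checkable in polynomial time. On planar graphs, the hard average accuracy can be raised from order $1/n$ to $n^{-c}$ for every fixed $c>0$, but not to a constant unless $\mathrm P=\mathrm{NP}$.

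The hardness proofs use parallel edges and the particular form of the logistic function. We leave open the case of simple planar graphs, the extension to other sigmoidal activation functions, and whether EOW belongs to $\exists\mathbb R$.
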